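\documentclass[11pt]{article}
\usepackage{amssymb,amsfonts,amsmath,amsthm}
\usepackage[margin=1.1in]{geometry}
\usepackage{natbib}
\usepackage[colorlinks,citecolor=blue,urlcolor=blue]{hyperref}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\hb}{\hat{\beta}}
\newcommand{\Rp}{R_{\mathrm{pen}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newtheorem{theorem}{\sc Theorem}[section]
\newtheorem{lemma}{\sc Lemma}[section]
\newtheorem{corollary}{\sc Corollary}[section]
\newtheorem{proposition}{\sc Proposition}[section]
\theoremstyle{definition}
\newtheorem{remark}{\sc Remark}[section]

\begin{document}
\title{Symmetric Penalties, Normal Mean Models and the\\ Price of Sparsity in Gaussian Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle
\sloppy

\textbf{Abstract} We consider penalized least squares with an i.i.d.\ Gaussian design, Gaussian noise
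and $n/p\to\kappa\in(0,\infty)$. The penalty is any permutation invariant function; it may be nonconvex,
discontinuous and chosen from the data. We prove that a global minimizer with bounded mean square
and nonvanishing training error behaves, along subsequences, like a possibly randomized rule in a scalar
normal mean model. The noise level of that model solves the state evolution equation for the
\emph{mean} of the rule. Suppose the limiting distribution of the coefficients is nondegenerate with an
atom at zero, and the Bayes state evolution has a unique fixed point. Then all these estimators stay a
fixed distance above the Bayes risk under absolute error, although in the normal mean model the posterior
median is itself a penalized estimator. Similar gaps hold for sparse estimation under squared error and,
under further conditions, for support recovery. For spike-and-slab priors with a log-Lipschitz slab of
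finite variance and sufficiently large $\kappa$, we determine the smallest absolute error of these
estimators and give a penalty attaining it. The posterior median penalty of Zhang and Bhattacharya (2017),
suitably tuned, attains it up to $o(1/\kappa)$.
\\
\strut \textbf{Keywords:} Nonconvex penalty, Normal mean model, Posterior median, Spike-and-slab prior,
State evolution, Thresholding, Variable selection

\section{Introduction}
The usual way to estimate a sparse vector $\beta\in\R^p$ in the linear model
\begin{equation}\label{model}
y=\X\beta+\sigma z,\qquad z\sim N(0,I_n),
\end{equation}
is to solve
\begin{equation}\label{pls}
\hb\in\arg\min_{b\in\R^p}\ \tfrac12\|y-\X b\|^2+\mathcal{R}(b).
\end{equation}
The Lasso, SCAD, MCP, SLOPE and best subset selection are all of this form, with a penalty $\mathcal R$
that is \emph{symmetric}, i.e., invariant under permutations of the coordinates.

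When $\X$ is the identity, (\ref{model}) is the normal mean model. There the posterior median $\delta$
under a spike-and-slab prior is a thresholding rule \citep{js}. \citet[ZB hereafter]{zb} observed that it
solves (\ref{pls}) with $\mathcal R(b)=\sum_j\mathcal P(b_j)$, where
\begin{equation}\label{zbpen}
\mathcal P(\theta)=\int_0^\theta\{\delta^{-1}(t)-t\}\,dt .
\end{equation}
Thus one penalized estimator is both exactly sparse and Bayes under absolute error. ZB proposed to use
(\ref{zbpen}) in regression, with empirical Bayes tuning, and left the analysis open. We ask whether this
penalty, or any other, keeps its optimality. We work with an i.i.d.\ Gaussian design and $n$ proportional
to $p$.

For convex penalties this regime is well understood. The estimator behaves like a rule $\eta$ applied to
a normal observation $\mu+\tau Z$, where $\tau$ solves a scalar equation called state evolution; see
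\citet{bm12} and \citet{tah}. \citet{cm} derived from this a lower bound on the squared error of symmetric
convex penalties, and \citet{tyr} treat convex penalties under rotationally invariant designs. The penalty
(\ref{zbpen}), however, is generally not convex. For nonconvex penalties the same description is predicted
by the replica symmetric calculation of \citet{rfg}, and it has been proved under stability conditions
that make this calculation exact \citep{vdgk}. It is expected to fail when replica symmetry is broken
\citep{bms}. We know of no earlier rigorous description that covers all nonconvex penalties.

Our main result, Theorem \ref{thm-main}, gives one. It applies to every symmetric penalty, however it is
tuned, provided that the minimizer has bounded mean square and does not interpolate the data. In the
limit, an entry of $\hb$ is a possibly \emph{randomized} function of $\mu+\tau Z$, and state evolution
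holds for the mean $\eta$ of this function. The theorem does not single out $\eta$, but it exposes a
feedback from which no penalty escapes. Whatever moves $\eta$ away from the posterior mean, as
thresholding does, raises the noise level $\tau$ seen by every coordinate.

We draw two conclusions. The first is that, for a nondegenerate prior with an atom at zero and a unique
Bayes fixed point, none of these estimators approaches the Bayes risk under absolute error. Related gaps
hold for sparse estimation under squared error and, under additional conditions, for support recovery
(Theorem \ref{thm-gap}). Limitations of the Lasso as a selector, and the gain from thresholding in a
separate step, were shown by \citet{sbc} and \citet{wwm}. By our result, nonconvexity does not remove the
need for that step. The second conclusion is that the lower bound is exact for spike-and-slab priors with
a log-Lipschitz slab, including the shifted double exponential mixtures of ZB, once $n/p$ exceeds a
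constant (Theorem \ref{thm-exact}). In that range we also obtain the exact risk of the penalty
(\ref{zbpen}).

The proof of Theorem \ref{thm-main} never computes the minimum in (\ref{pls}). The least squares criterion,
minimized over the rearrangements of a vector, is concentrated. Hence a minimizer cannot be improved by a
modification of the data that preserves their distribution. We construct such modifications using the
conditioning technique of \citet{bol} and \citet{bm11}, and read the theorem off the resulting optimality
conditions.

Section \ref{sec:red} states the reduction to a normal mean model. Section \ref{sec:gap} derives the gaps,
and Section \ref{sec:med} treats the posterior median penalty and its optimal modification. The proofs of
the theorems are in the appendix.

\section{Penalized regression and normal mean models}\label{sec:red}

\subsection{Symmetric penalties}
We use the following conditions, in which $\pi$ ranges over the permutations of the coordinates.
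\begin{enumerate}
\item[(A1)] The entries of $\X$ are i.i.d.\ $N(0,1/n)$ and independent of $z$, $\sigma>0$ is fixed, and
$n/p\to\kappa\in(0,\infty)$. The vector $\beta$ is nonrandom, the empirical distribution of its entries
converges weakly to $G$, and $\|\beta\|^2/p\to\int\mu^2dG(\mu)<\infty$.
\item[(A2)] $\|y-\X\hb\|\le\min_\pi\|y-\X\pi\hb\|+o_p(\sqrt n)$.
\item[(A3)] For some constant $M$, with probability tending to one, $\|\hb\|^2\le Mp$ and
$\|y-\X\hb\|^2\ge n/M$.
\end{enumerate}
Coefficients drawn independently from $G$ are covered by conditioning on them.

Condition (A2) is all that we use about the estimator. It holds, without the error term, for every
solution of (\ref{pls}) with a symmetric $\mathcal R:\R^p\to(-\infty,\infty]$ that is not identically
infinite. The function $\mathcal R$ may depend on $p$, $G$, $\sigma$ and the data. So tuning by
cross-validation, SURE, marginal likelihood or an oracle is allowed, and so are symmetric constraints.

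\begin{remark}
The second bound in (A3) holds for every estimator when $\kappa>1$. For any $\kappa$, it holds for every
estimator with at most $(1-c)n$ nonzero entries, $c>0$, by the lower tail of the chi-square distribution and
a union bound over supports. The first bound holds, for example, when $\kappa>1$ and $\mathcal R$ is minimal
at the origin. Interpolators have to be excluded: if $\kappa<1$ and $\mathcal R=0$, then (\ref{pls}) does
not determine $\hb$.
\end{remark}

\subsection{Reduction to a normal mean model}
Let $\mu\sim G$ and $Z\sim N(0,1)$ be independent. At noise level $\tau>0$ we write $x=\mu+\tau Z$. We call
$(\tau,\eta)$ a \emph{stable solution} if $\eta:\R\to\R$ is nondecreasing and locally absolutely continuous,
and
\begin{equation}\label{se}
\tau^2=\sigma^2+\kappa^{-1}\E\{\eta(x)-\mu\}^2,\qquad \E\,\eta'(x)^2\le\kappa .
\end{equation}
The equation is state evolution, and the inequality is the analogue of the stability condition of
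\citet{at}. Let $\nu_p$ be the empirical distribution of the pairs $(\beta_j,\hb_j)$, $1\le j\le p$, regarded
as a random probability measure under the weak topology.

\begin{theorem}\label{thm-main}
Assume (A1)--(A3). Then $\{\nu_p\}$ is tight, and each of its subsequential limits in distribution is almost
surely the law of a pair $(\mu,B)$ with $\E B^2\le M$ that can be realized as follows. There are a stable
solution $(\tau,\eta)$ and a standard normal $Z$ independent of $\mu\sim G$ such that, with $x=\mu+\tau Z$,
\\(1) $B$ and $\mu$ are conditionally independent given $x$;
\\(2) $\E[B\mid x]=\eta(x)$.
\end{theorem}

\begin{corollary}\label{cor}
Assume (A1)--(A3), and let $\ell(a,\mu)\ge0$ be continuous, and convex in $a$. For every number
$R<\inf\E\,\ell(\eta(x),\mu)$, where the infimum is over stable solutions,
$P\{p^{-1}\sum_j\ell(\hb_j,\beta_j)\le R\}\to0$.
\end{corollary}
\begin{proof}
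The set $\{\nu:\int\ell\,d\nu\le R\}$ is weakly closed. By Jensen's inequality it contains none of the laws
in Theorem \ref{thm-main}. Apply the portmanteau theorem.
\end{proof}

\begin{remark}
Randomization cannot be dropped from the theorem. The variable $\eta(x)$ has connected support, whereas
(A2) allows, for instance, least squares over vectors with equally many entries $1$ and $-1$. In the
heuristic picture of replica symmetry breaking \citep{mpv}, $\eta(x)$ corresponds to the common center of
many nearly optimal solutions. The proof makes no use of that picture.
\end{remark}

\section{The price of sparsity}

\subsection{Gaps for all symmetric penalties}\label{sec:gap}
Let $\zeta(x;\tau)$ and $\delta(x;\tau)$ be the posterior mean and a posterior median of $\mu$ given
$x=\mu+\tau Z$. Define the scalar Bayes risks
\begin{gather*}
R_1(\tau)=\E|\delta(x;\tau)-\mu|,\qquad R_2(\tau)=\E\{\zeta(x;\tau)-\mu\}^2,\\
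R_0(\tau)=\E\min\{P(\mu=0\mid x),P(\mu\ne0\mid x)\}.
\end{gather*}
For $0<q<1$, the least squared error of a rule that vanishes with probability at least $q$ is
$$R_{2,q}(\tau)=R_2(\tau)+\min\{\E[\zeta(x;\tau)^2s(x)]:0\le s\le1,\ \E s(x)\ge q\}.$$
Let $\tau_0$ be the smallest positive solution of the Bayes state evolution equation
\begin{equation}\label{bayes}
\tau^2=\sigma^2+R_2(\tau)/\kappa,
\end{equation}
and put
$$\Rp=\inf\{\E|\eta(x)-\mu|:(\tau,\eta)\text{ is a stable solution}\}.$$

\begin{theorem}\label{thm-gap}
Assume (A1)--(A3) and $0<G(\{0\})<1$.
\\(1) We have $p^{-1}\|\hb-\beta\|_1\ge\Rp-o_p(1)$, and $\Rp>R_1(\tau_0)$.
\\(2) If $\hb$ has at least $qp$ zero entries, $0<q<1$, then
$p^{-1}\|\hb-\beta\|^2\ge R_{2,q}(\tau_0)+c-o_p(1)$.
\\(3) Suppose that $P(\mu=0\mid x)>1/2$ for some $x$ at noise level $\tau_0$, and that nonzero entries do not
accumulate at the origin:
\begin{equation}\label{noacc}
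\lim_{t\downarrow0}\limsup_{p\to\infty}p^{-1}\E\,\#\{j:0<|\beta_j|\le t\text{ or }0<|\hb_j|\le t\}=0 .
\end{equation}
Then the proportion of indices at which exactly one of $\beta_j$ and $\hb_j$ vanishes is at least
$R_0(\tau_0)+c-o_p(1)$.

The constants $c>0$ depend only on $(G,\sigma,\kappa,M)$ and, in (2), on $q$.
\end{theorem}

The benchmarks in Theorem \ref{thm-gap} are attainable whenever (\ref{bayes}) has a unique solution. Indeed,
approximate message passing with Lipschitz functions $\eta_t$ produces vectors whose joint empirical
distribution with $\beta$ converges to the law of $(\mu+\tau_{(t)}Z,\mu)$, where
$\tau_{(t+1)}^2=\sigma^2+\kappa^{-1}\E\{\eta_t(\mu+\tau_{(t)}Z)-\mu\}^2$ \citep[Theorem 1]{bm11}. Taking
$\eta_t$ close to the posterior mean brings $\tau_{(t)}$ arbitrarily close to $\tau_0$; see also \citet{cm}.
A scalar rule applied to the resulting vector then comes arbitrarily close to each benchmark. Consequently,
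if the $\beta_j$ are drawn from $G$ and (\ref{bayes}) has a unique solution, no estimator satisfying
(A2)--(A3) attains the Bayes risk under absolute error.

\subsection{The posterior median penalty}\label{sec:med}
Let $\eta$ be a continuous nondecreasing map of $\R$ onto $\R$. Following (\ref{zbpen}), let
$\mathcal P_\eta(\theta)=\int_0^\theta\{\eta^{-1}(t)-t\}dt$, and consider
\begin{equation}\label{est}
\hb=\arg\min_b\ \tfrac12\|y-\X b\|^2+\chi\sum_{j=1}^p\mathcal P_\eta(b_j),\qquad
\chi=1-\kappa^{-1}\E\,\eta'(\mu+\tau Z).
\end{equation}
The next result is proved by the method of \citet{bm12} and \citet{dm}. The penalty may be nonconvex, but
the condition on $\kappa$ makes the whole criterion convex.

\begin{proposition}\label{prop}
Assume (A1). Let $(\tau,\eta)$ be a stable solution with $\eta$ onto $\R$ and $L$-Lipschitz, where $L\ge1$
and $\kappa>4L^2$. With probability tending to one, (\ref{est}) has a unique solution, and
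$\hb_j=\eta(\hat x_j)$ for $\hat x=\hb+\chi^{-1}\X^\top(y-\X\hb)$. The empirical distribution of
$(\beta_j,\hat x_j)$ converges in probability, in the quadratic Wasserstein distance, to the law of $(\mu,x)$.
\end{proposition}

Since squared error feeds back into the noise level, it is natural to charge for it even when the target is
absolute error. For $0\le\alpha\le1$, define
\begin{equation}\label{elastic}
\delta(x;\tau,\alpha)=\arg\min_a\E\big[(1-\alpha)|a-\mu|+\alpha(a-\mu)^2\mid x\big].
\end{equation}
This rule moves from the posterior median at $\alpha=0$ to the posterior mean at $\alpha=1$.

\begin{theorem}\label{thm-exact}
Assume (A1) with $G=(1-w)\delta_0+w\gamma$, where $0<w<1$, $\delta_0$ is the point mass at zero, and $\gamma$
is a positive density with finite variance and Lipschitz logarithm. There is a $\kappa_0=\kappa_0(G,\sigma)$
such that the following hold for $\kappa\ge\kappa_0$.
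\\(1) The infimum $\Rp$ is attained by a stable solution with $\eta=\delta(\cdot;\tau,\alpha)$ and $\alpha<1$.
The corresponding estimator (\ref{est}) satisfies (A2)--(A3), has a positive limiting proportion of zeros, and
$p^{-1}\|\hb-\beta\|_1\to\Rp$ in probability.
\\(2) The equation $\tau^2=\sigma^2+\kappa^{-1}\E\{\delta(x;\tau)-\mu\}^2$ has a smallest positive solution
$\tau_1$. For the posterior median penalty, i.e., for $\eta=\delta(\cdot;\tau_1)$ and $\tau=\tau_1$ in
(\ref{est}), $p^{-1}\|\hb-\beta\|_1\to R_1(\tau_1)$ in probability.
\\(3) As $\kappa\to\infty$, both $\Rp-R_1(\tau_0)$ and $R_1(\tau_1)-R_1(\tau_0)$ are equal to
$$\frac{1+o(1)}{2\sigma^2\kappa}\ \E\big[\delta'(x)\,|\delta(x)-\mu|\big]\ \E\{\delta(x)-\zeta(x)\}^2,$$
where $x$, $\delta$ and $\zeta$ are taken at noise level $\sigma$. Both expectations are positive.
\end{theorem}

In this range, therefore, $\Rp$ is the smallest limiting absolute error of an estimator satisfying
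(A2)--(A3). The penalty of ZB, tuned as in (2), is optimal among them to first order in $p/n$. What it
loses is proportional to the mean squared distance between the posterior median and the posterior mean. The
loss is avoided by fitting (\ref{est}) with $\eta=\zeta(\cdot;\tau_0)$ and applying the posterior median to
$\hat x$ afterwards, which attains $R_1(\tau_0)$ by Proposition \ref{prop} and Lemma \ref{lem-lip} below.

\begin{remark}
The lower bounds hold for every $\kappa$, but we do not know whether $\Rp$ is attained for small $\kappa$.
The attaining penalty uses $G$ and $\sigma$. Our results say nothing about local minimizers that violate
(A2), or about correlated designs.
\end{remark}

\section{Appendix}

\subsection{Auxiliary lemmas}\label{sec:aux}
Assume (A1)--(A3). Round the entries of $\hb$ toward zero to multiples of $p^{-1/4}$. Since $\|\X\|=O_p(1)$,
this changes $\|y-\X\pi\hb\|$ by $o_p(\sqrt n)$ uniformly in $\pi$, and it does not change the limits of
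$\nu_p$. After doubling $M$, we may thus assume that, with probability tending to one, $\hb$ belongs to the
finite set $\mathcal B$ of grid vectors with $\|b\|^2\le Mp$.

Fix $\epsilon\in(0,\sigma^2)$. Enlarging the probability space, write
$\sigma z=\sqrt{\sigma^2-\epsilon}\,z_1+\sqrt\epsilon\,z_2$ with $z_1,z_2$ independent standard normal
vectors. Put
$$A=(\X,\ z_1/\sqrt n,\ z_2/\sqrt n),\qquad
v(b)=\big((\beta-b)/\sqrt n,\ \sqrt{\sigma^2-\epsilon},\ \sqrt\epsilon\big)\in\R^{p+2}.$$
Then $A$ has i.i.d.\ $N(0,1/n)$ entries and $Av(b)=(y-\X b)/\sqrt n$. Let $\iota_1,\iota_2$ be the last two
coordinate vectors of $\R^{p+2}$. Vectors in $\R^p$ are padded with zeros, and permutations fix
$\iota_1,\iota_2$. Write
$$\hat v=v(\hb),\qquad \hat r=A\hat v,\qquad \hat\chi=\ip{A\iota_2}{\hat r}/\sqrt\epsilon .$$
Constants $C$ and $K$ may change from line to line. They depend only on $(G,\sigma,\kappa,M,\epsilon)$ and on
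the integer $d$ and the basis introduced below. With probability tending to one, $\|A\|$, $\|\hat v\|$ and
$|\hat\chi|$ are at most $C$, and $\|\hat r\|^2\ge1/M$.

The first lemma says that no rearrangement of $\hb$ fits a copy of the data better than $\hb$ fits the data,
and that a rearrangement correlated with independent noise fits strictly worse. Its proof perturbs by an
independent copy, a device familiar from the study of level sets of Gaussian fields \citep{cdd}.

\begin{lemma}\label{lem-copy}
Let $A^*$ have the distribution of $A$, let $\pi$ be any random permutation, and put $v'=v(\pi\hb)$.
\\(1) $\|A^*v'\|^2\ge\|\hat r\|^2-o_p(1)$.
\\(2) Let $T_1,\dots,T_m$, $m\le p$, be random functions on $\mathcal B$ with $|T_l|\le1$ and
$\sum_l\{T_l(b)-T_l(\tilde b)\}^2\le\|b-\tilde b\|^2$. Let $N_1,\dots,N_m$ be i.i.d.\ $N(0,1)$ and independent
of $(A^*,T)$, and put $\Lambda(b)=n^{-1}\sum_lN_lT_l(b)$. Then for every $\theta>0$,
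$$\|A^*v'\|^2\ge\|\hat r\|^2+\theta\Lambda(\pi\hb)-K\theta^2-o_p(1).$$
\end{lemma}
\begin{proof}
For $b\in\mathcal B$ let $F_b(A)=\min_\pi\|Av(\pi b)\|$ and $\bar F_b=\E F_b(A)\le C$. The function $F_b$
depends only on the number of times each grid value occurs in $b$. Hence there are at most
$(p+1)^{Cp^{3/4}}=e^{o(p)}$ different functions $F_b$. Each is $C$-Lipschitz in the Frobenius norm, so
$P\{|F_b(A)-\bar F_b|>t\}\le2e^{-nt^2/C}$ by Gaussian concentration. By a union bound,
$$Y(A):=\max_{b\in\mathcal B}|F_b(A)^2-\bar F_b^2|\quad\text{satisfies}\quad\E Y(A)\to0 .$$
With (A2), this gives
\begin{equation}\label{upper}
\|\hat r\|^2\le\bar F_{\hb}^2+o_p(1).
\end{equation}
Since $\|A^*v'\|^2\ge\bar F_{\hb}^2-Y(A^*)$, claim (1) follows.

By (1), with probability tending to one $\pi\hb$ lies in
$\mathcal B^*=\{b\in\mathcal B:\|A^*v(b)\|^2\ge1/(2M)\}$. For $b,\tilde b\in\mathcal B^*$ write $v=v(b)$ and
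$r=A^*v$, define $\tilde v,\tilde r$ likewise, and let $S=rv^\top-\tilde r\tilde v^\top$. Then
$S\iota_2=\sqrt\epsilon(r-\tilde r)$ and $r(v-\tilde v)^\top=S-(r-\tilde r)\tilde v^\top$. Therefore
$\|v-\tilde v\|\le C_1\|S\|_F$ for a constant $C_1$.

Let $A'$ be a copy of $A$ independent of everything else, let $s=C_1\theta/2$, and condition on $(A^*,T)$.
The increments of the centered Gaussian process $\theta\Lambda(b)$ have variance at most
$\theta^2\|v-\tilde v\|^2/n$. Those of $-2s\ip{A^*v}{A'v}$ have variance $4s^2\|S\|_F^2/n$, which is at least as
large. The Sudakov--Fernique inequality remains true when the same nonrandom function is added to both
processes \citep{vit}. With $e(b)=\|A^*v(b)\|^2-\bar F_b^2$, it bounds the conditional mean of
$\max_{\mathcal B^*}\{\theta\Lambda(b)-e(b)\}$ by that of the maximum of
$$-2s\ip{A^*v}{A'v}-e(b)=\bar F_b^2-\|(A^*+sA')v\|^2+s^2\|A'v\|^2
\le Y\Big(\frac{A^*+sA'}{\sqrt{1+s^2}}\Big)+Cs^2\|A'\|^2 .$$
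The argument of $Y$ has the distribution of $A$, so this conditional mean is at most $K\theta^2+o_p(1)$. The
maximum of $\theta\Lambda-e$ is a $\theta\sqrt p/n$-Lipschitz function of $(N_l)$, and so is within $o_p(1)$ of
its conditional mean. Taking $b=\pi\hb$ and using (\ref{upper}) proves (2).
\end{proof}

We next expose finitely many rows and columns of $A$, in the manner of \citet{bol}. Let $\mu\sim G$ and
$\xi_1,\xi_2,\ldots\sim N(0,1)$ be independent, and let $\mathcal F_d=\sigma(\mu,\xi_1,\dots,\xi_d)$. Fix an
orthonormal basis $\varphi_2,\varphi_3,\dots$ of $L^2(\mathcal F_\infty)$ in which $\varphi_j$ is a bounded
continuous function of $(\mu,\xi_1,\dots,\xi_{j-1})$. To obtain one, list countably many bounded continuous
functions of finitely many variables, including a dense subset of each $L^2(\mathcal F_d)$. At step $j$,
take the first listed function of $(\mu,\xi_1,\dots,\xi_{j-1})$ that is not in the span of the earlier
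choices, and orthonormalize it.

We define unit vectors $u_j\in\R^{p+2}$, $e_j\in\R^n$ and vectors $g_j\in\R^{p+2}$ recursively, starting
from $u_1=\iota_1$. Let $Q_j$ and $P_j$ be the projections on the spans of $u_1,\dots,u_j$ and of
$e_1,\dots,e_j$, with $P_0=0$ and $Q_0=0$. With $\tilde g_j\sim N(0,I_{p+2})$ independent of everything else,
set
$$e_j=\frac{P_{j-1}^\perp Au_j}{\|P_{j-1}^\perp Au_j\|},\qquad
g_j=\sqrt n\,Q_j^\perp A^\top e_j+Q_j\tilde g_j,\qquad
u_{j+1}=\frac{Q_j^\perp\bar u_{j+1}}{\|Q_j^\perp\bar u_{j+1}\|},$$
where $\bar u_{j+1}\in\R^p$ has entries $p^{-1/2}\varphi_{j+1}(\beta_i,g_{1i},\dots,g_{ji})$. If the last
denominator vanishes, choose measurably any unit vector orthogonal to $u_1,\dots,u_j,\iota_2$. Let
$\mathcal G_d$ be generated by $(Au_j,A^\top e_j,\tilde g_j)_{j\le d}$. The construction does not involve $\hb$.

\begin{lemma}\label{lem-cond}
Fix $d$.
\\(1) Given $\mathcal G_d$, $P_d^\perp A$ is distributed as $P_d^\perp\tilde AQ_d^\perp$, where $\tilde A$ is an
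independent copy of $A$. In particular, if $O$ is a $\mathcal G_d$-measurable orthogonal matrix fixing
$u_1,\dots,u_d$, then $P_dA+P_d^\perp AO$ has the same conditional distribution as $A$.
\\(2) The vectors $g_1,\dots,g_d$ are i.i.d.\ $N(0,I_{p+2})$.
\\(3) In Euclidean norm, $u_j=\bar u_j+o_p(1)$ for $j\ge2$, $A^\top e_j=u_j+g_j/\sqrt n+o_p(1)$ for $j\ge1$, and
$P_dA\iota_2=o_p(1)$.
\end{lemma}
\begin{proof}
Suppose (1) holds for $j-1$ and condition on $\mathcal G_{j-1}$, which determines $u_j$. The matrix
$H=P_{j-1}^\perp A$ has i.i.d.\ $N(0,1/n)$ entries as a map between the ranges of $Q_{j-1}^\perp$ and
$P_{j-1}^\perp$. Thus $Hu_j$ is independent of $HQ_j^\perp$. Given $Hu_j$, the blocks
$e_j^\top HQ_j^\perp=e_j^\top AQ_j^\perp$ and $P_j^\perp HQ_j^\perp=P_j^\perp A$ are independent, and have
i.i.d.\ $N(0,1/n)$ entries on the corresponding subspaces. This proves (1) and (2) by induction. Also
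$A^\top e_j=\|Hu_j\|u_j+Q_j^\perp g_j/\sqrt n$, where $n\|Hu_j\|^2$ is chi-square with $n-j+1$ degrees of
freedom and $\|Q_jg_j\|=O_p(1)$. This gives the second claim in (3), and its last coordinate gives the third.
The first holds because the Gram matrix of $\iota_1,\bar u_2,\dots,\bar u_j$ converges to the identity, by (2)
and the law of large numbers.
\end{proof}

Put $\hat a_j=\ip{u_j}{\hat v}$. The next lemma shows that the fit reduces all the exposed components of the
error by one common factor.

\begin{lemma}\label{lem-rot}
For each $j$, $\ip{e_j}{\hat r}=\hat\chi\hat a_j+o_p(1)$.
\end{lemma}
\begin{proof}
Let $O_t$ be the rotation by a fixed angle $t$ in the plane of $u_j$ and $\iota_2$, so that
$O_t\hat v=\hat v+t(\hat a_j\iota_2-\sqrt\epsilon\,u_j)$ up to a vector of norm at most $Ct^2$. By Lemma
\ref{lem-cond}, $A^*=P_{j-1}A+P_{j-1}^\perp AO_t$ has the distribution of $A$. Moreover
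$P_{j-1}^\perp Au_j=e_j+o_p(1)$ and $P_{j-1}^\perp A\iota_2=A\iota_2+o_p(1)$. Lemma \ref{lem-copy}(1) gives
$$-o_p(1)\le\|A^*\hat v\|^2-\|\hat r\|^2
\le2t\sqrt\epsilon\,\{\hat\chi\hat a_j-\ip{e_j}{\hat r}\}+Ct^2+o_p(1).$$
As $t$ can be arbitrarily small and of either sign, the claim follows.
\end{proof}

Write $\omega=(\mu,\xi_1,\dots,\xi_d)$ and $\omega_i=(\beta_i,g_{1i},\dots,g_{di})$, and let
$\mathcal D=\{\mu,\xi_1,\dots,\xi_d,\varphi_2,\dots,\varphi_d\}$, viewed as a set of functions of $\omega$.
The last lemma bounds the cost of exchanging entries of $\hb$ when the unexposed part of $A$ is moved along
with them.

\begin{lemma}\label{lem-swap}
Let $\mathcal G_d^+$ be generated by $\mathcal G_d$ and by auxiliary variables independent of all those above.
Let $\pi$ be a $\mathcal G_d^+$-measurable permutation with $\pi^2$ the identity, and put $v'=v(\pi\hb)$,
$$\mathcal L(f)=n^{-1}\sum_if(\omega_i)(\hb-\pi\hb)_i,\qquad \Sigma=\sum_{f\in\mathcal D}\mathcal L(f)^2 .$$
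For every $\rho>0$ there are matrices $A^1,\dots,A^k$, with $k$ not depending on $p$, such that each has the
same conditional distribution as $A$ given $\mathcal G_d^+$, and on the event $\{\Sigma\le1/K\}$,
$$\min_{i\le k}\|A^iv'\|^2\le\|\hat r\|^2+2\hat\chi\,\mathcal L\Big(\mu+\sum_{j\le d}\hat a_j\xi_j\Big)
+K\Sigma+\rho+o_p(1).$$
\end{lemma}
\begin{proof}
Let $U$ be the span of $u_1,\dots,u_d$, and let $W$ be the span of $U$, $\pi U$, $\beta$, $\pi\beta$ and
$\iota_2$. Both $W$ and $W^\perp$ are invariant under $\pi$. The orthogonal complement $W_0$ of $U$ in $W$
contains $\iota_2$ and has dimension at most $d+3$. For an orthogonal map $V$ of $W_0$, let $O_V$ act as the
identity on $U$, as $V$ on $W_0$ and as $\pi$ on $W^\perp$. Put $A^V=P_dA+P_d^\perp AO_V$.

Since $v'-\pi\hat v=(\beta-\pi\beta)/\sqrt n\in W$, the vectors $O_Vv'$ and $\hat v$ have the same component in
$W^\perp$. Hence the squared norms of the $W_0$-components of $v'$ and $\hat v$ differ by
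\begin{equation}\label{D}
D=\|Q_d^\perp v'\|^2-\|Q_d^\perp\hat v\|^2=2\mathcal L(\mu)-\sum_{j\le d}(2\hat a_j\Delta_j+\Delta_j^2),
\qquad\Delta_j=\ip{u_j}{v'-\hat v}.
\end{equation}
Here we used $\|\pi\hb\|=\|\hb\|$. We have $\Delta_1=0$ and
$\Delta_j=\sqrt\kappa\,\mathcal L(\varphi_j)+o_p(1)$ for $j\ge2$. On $\{\Sigma\le1/K\}$ with $K$ large, it
follows that $|D|\le C\sqrt\Sigma+o_p(1)\le\epsilon$, outside an event of vanishing probability. Let
$s=\sqrt{\epsilon+D}-\sqrt\epsilon$, so that $2s\sqrt\epsilon+s^2=D$ and $s^2\le D^2/\epsilon$. The
$W_0$-components of $v'$ and $\hat v+s\iota_2$ then have equal norms. So there is a $V$ for which
$Q_d^\perp O_Vv'=Q_d^\perp(\hat v+s\iota_2)$. As $P_d^\perp A$ vanishes on $U$, this $V$ satisfies
\begin{align*}
\|A^Vv'\|^2&=\|P_dAv'\|^2+\|P_d^\perp(\hat r+sA\iota_2)\|^2\\
&=\|\hat r\|^2+\|P_dAv'\|^2-\|P_d\hat r\|^2+\hat\chi D+(1-\hat\chi)s^2+o_p(1).
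\end{align*}
By Lemmas \ref{lem-cond}(3) and \ref{lem-rot},
$$\|P_dAv'\|^2-\|P_d\hat r\|^2=\sum_{j\le d}\Big[2\hat\chi\hat a_j\{\Delta_j+\mathcal L(\xi_j)\}
+\{\Delta_j+\mathcal L(\xi_j)\}^2\Big]+o_p(1).$$
When $\hat\chi D$ is added using (\ref{D}), the terms $2\hat\chi\hat a_j\Delta_j$ cancel. This gives the
asserted bound, without $\rho$, for $A^V$.

The map $V$ depends on $\hb$. To remove this dependence, identify $W_0$ with a Euclidean space through a
$\mathcal G_d^+$-measurable orthonormal basis, and fix a finite $\rho/C$-net of each orthogonal group of
dimension at most $d+3$. Let $A^1,\dots,A^k$ correspond to the elements of the net, listed with repetitions so
that $k$ does not depend on the dimension. They have the required distribution by Lemma \ref{lem-cond}(1),
which is unaffected by conditioning on independent variables. Replacing $V$ by the nearest element of the net
changes $\|A^Vv'\|^2$ by at most $\rho$.
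\end{proof}

\subsection{Proof of Theorem \ref{thm-main}}
Tightness follows from the bounds on second moments. Fix a subsequence along which $\nu_p$ converges in
distribution; the bound $\E B^2\le M$, with the original $M$, holds by Fatou's lemma. We proceed in five
steps, with $\epsilon$ fixed until the last. Below, $\phi$ and $\Phi$ are the standard normal density and
distribution function.

\medskip\noindent\emph{Step 1: random exchanges.}
Fix $d$, continuous functions $h(\omega,\omega')\in[0,1]$ and $c(\omega,\omega')\in[-1,1]$, a $1$-Lipschitz
function $\psi:\R\to[-1,1]$, and numbers $t\in\R$ and $\theta>0$. Put $\lambda=1-\Phi(t)$. Independently of
everything so far, split the indices uniformly at random into $\lfloor p/2\rfloor$ disjoint ordered pairs
$(i_l,k_l)$. Draw independent $U_l\sim\mathrm{Unif}(0,1)$ and $N_l\sim N(0,1)$, and put
$H_l=1\{U_l\le h(\omega_{i_l},\omega_{k_l})\}$. Let $\pi$ exchange $i_l$ and $k_l$ exactly when $H_l=1$ and
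$N_l>t$, and let
$$T_l(b)=\tfrac12H_l\,c(\omega_{i_l},\omega_{k_l})\{\psi(b_{k_l})-\psi(b_{i_l})\}.$$
These functions satisfy the two bounds in Lemma \ref{lem-copy}(2). Define
\begin{align*}
\hat I(f)&=p^{-2}\sum_{i,k}h(\omega_i,\omega_k)\{f(\omega_i)-f(\omega_k)\}(\hb_i-\hb_k),\\
\hat J&=p^{-2}\sum_{i,k}h(\omega_i,\omega_k)c(\omega_i,\omega_k)\{\psi(\hb_i)-\psi(\hb_k)\}.
\end{align*}
We claim that, for $f\in\mathcal D$,
\begin{equation}\label{lln}
\mathcal L(f)=\frac{\lambda}{2\kappa}\hat I(f)+o_p(1),\qquad
\Lambda(\pi\hb)=\frac{\phi(t)}{2\kappa}\hat J+o_p(1).
\end{equation}
Condition on $\hb$ and the $\omega_i$. The right-hand sides are the conditional means, up to $o_p(1)$; for the
second we use $\E[N_l(1-2\cdot1\{N_l>t\})]=-2\phi(t)$. For an array $(a_{ik})$, the covariance of
$a_{i_lk_l}$ and $a_{i_mk_m}$, $l\ne m$, is at most $Cp^{-3}\sum a_{ik}^2$ in absolute value. Hence the
conditional variances are at most $Cp^{-1}\max_if(\omega_i)^2$ and $Cp^{-1}$. Both are $o_p(1)$, because (A1)
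implies $\max_i\beta_i^2=o(p)$. This proves (\ref{lln}).

With probability tending to one $|\hat I(f)|\le C$. So there is a $\lambda_0>0$ such that
$P(\Sigma\le1/K)\to1$ whenever $\lambda\le\lambda_0$. The conditional distribution of each $A^i$ in Lemma
\ref{lem-swap}, given $\mathcal G_d$, the pairs, $(U_l)$ and $(N_l)$, does not involve $(N_l)$. Therefore
$(N_l)$ is independent of $(A^i,T)$, and Lemma \ref{lem-copy}(2) applies with $A^*=A^i$. Comparing the two
lemmas and letting $\rho\to0$, we obtain for $\lambda\le\lambda_0$,
\begin{equation}\label{finite}
\frac{\lambda\hat\chi}{\kappa}\hat I\Big(\mu+\sum_{j\le d}\hat a_j\xi_j\Big)
+K\lambda^2\sum_{f\in\mathcal D}\hat I(f)^2\ge\frac{\theta\phi(t)}{2\kappa}\hat J-K\theta^2-o_p(1).
\end{equation}
Neither $K$ nor $\lambda_0$ depends on $(h,c,\psi,t,\theta)$.

\medskip\noindent\emph{Step 2: the limiting inequality.}
Consider the empirical distribution of $(\beta_i,\hb_i,g_{1i},g_{2i},\dots)$, with $g_j=0$ for
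$j>\min(n,p)/2$. Along a further subsequence it converges in distribution, jointly with $\hat\chi$ and the
empirical second moments. Denote the limits of the first two by $\Pi$ and $\chi$. From now on $\E$ is
expectation under $\Pi$, whose coordinates are written $(\mu,B,\xi_1,\xi_2,\dots)$, and primes denote an
independent copy. By Lemma \ref{lem-cond}(2), $(\mu,\xi_1,\xi_2,\dots)$ has the law used in Section
\ref{sec:aux}.

The empirical second moments of $\beta$ and $g_j$ converge to those of $\mu$ and $\xi_j$, and that of $\hb$
is bounded. Thus, in a Skorokhod representation, the products appearing in $\hat I(f)$ and in
$\ip{\bar u_j}{\hat v}$ are uniformly integrable, and their averages converge. In particular $\hat a_j$
converges jointly to
\begin{equation}\label{aj}
a_1=\sqrt{\sigma^2-\epsilon},\qquad a_j=\kappa^{-1/2}\E[\varphi_j(\mu-B)],\quad j\ge2 .
\end{equation}
Put $x_d=\mu+\sum_{j\le d}a_j\xi_j$, $B_d=\E[B\mid\mathcal F_d]$, $m=\E[\psi(B)\mid\mathcal F_d]$ and
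$$I(f)=\E[h(\omega,\omega')(f-f')(B_d-B_d')].$$
The limit of (\ref{finite}) holds almost surely, simultaneously for all $d$ and for countable dense families
of $(h,c,\psi,t,\theta)$. Fix such a realization of $(\Pi,\chi)$. By approximation, the inequality extends to
all $\psi,t,\theta$ as above and to all measurable $h\in[0,1]$ and $c\in[-1,1]$. Choose
$c=\mathrm{sign}(m-m')$ and optimize over $\theta$. For $\lambda=1-\Phi(t)\le\lambda_0$, this gives
\begin{equation}\label{key}
\lambda\chi I(x_d)+K\lambda^2\sum_{f\in\mathcal D}I(f)^2\ \ge\ K^{-1}\phi(t)^2\big(\E[h\,|m-m'|]\big)^2 .
\end{equation}
Likewise, Lemmas \ref{lem-cond}(3) and \ref{lem-rot} with $j=1$ give, almost surely,
\begin{equation}\label{chi}
\chi a_1=a_1-\kappa^{-1}\E[\xi_1B].
\end{equation}

\medskip\noindent\emph{Step 3: consequences for fixed $d$.}
Divide (\ref{key}) by $\lambda$ and let $\lambda\to0$. As $h$ is arbitrary,
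\begin{equation}\label{mono}
\chi(x_d-x_d')(B_d-B_d')\ge0\quad\text{a.s.}
\end{equation}
We use the following fact. If $S$ has a positive density on $\R$ and $(S-S')(T-T')\ge0$ a.s., then $T$ is
a.s.\ a nondecreasing real function of $S$. Indeed, the support of $(S,T)$ is a monotone subset of the plane,
and at most countably many of its vertical sections contain more than one point.

We show that $\chi>0$, using $d=1$. If $\chi<0$, then $B_1$ is a nonincreasing function of $\mu+a_1\xi_1$. So
$\E[\xi_1B]\le0$, and (\ref{chi}) gives $\chi\ge1$, a contradiction. If $\chi=0$, take $h=1$ in (\ref{key}).
Since $\phi(t)/\lambda\to\infty$ as $t\to\infty$, $m$ is constant for every $\psi$. Then $B$ is independent of
$\xi_1$ and (\ref{chi}) gives $\chi=1$, again a contradiction. Hence $\chi>0$, and by (\ref{mono}),
$B_d=\eta_d(x_d)$ with $\eta_d$ nondecreasing, for every $d$.

We next show that $m$ is a function of $x_d$. For positive integers $R$ and $N$, cut $[-R,R)$ into intervals
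of length $1/N$, and let $E_k$ be the event that $x_d$ lies in the $k$th interval. The density of $x_d$ is
positive and continuous, so $c_1/N\le P(E_k)\le c_2/N$ with $c_1,c_2>0$ not depending on $k$ or $N$. Let $h$ be
the indicator that $x_d$ and $x_d'$ lie in the same interval. The oscillations of $\eta_d$ over the intervals
add up to at most $c_3=\eta_d(R)-\eta_d(-R)$. Therefore, as $N\to\infty$,
$$I(x_d)\le c_2^2c_3N^{-3},\qquad
|I(f)|\le2c_2c_3N^{-1}\max_k\E[|f|1_{E_k}]=o(N^{-1}),\quad f\in\mathcal D .$$
Now (\ref{key}), with $t$ fixed, gives $\E[h|m-m'|]=o(N^{-1})$. On the other hand, by Jensen's inequality,
$$\E[h\,|m-m'|]\ge\frac{c_1}{N}\sum_k\E\big[\,|m-\E(m\mid E_k)|\,1_{E_k}\big].$$
Thus $m1\{|x_d|<R\}$ is an $L^1$ limit of functions of $x_d$. As $R$ and $\psi$ are arbitrary, $B$ is
conditionally independent of $\mathcal F_d$, and in particular of $\mu$, given $x_d$.

\medskip\noindent\emph{Step 4: letting $d\to\infty$.}
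Let $\bar B=\E[B\mid\mathcal F_\infty]$. By (\ref{aj}) and Parseval's identity,
\begin{equation}\label{pars}
\tau^2:=\sum_{j\ge1}a_j^2=\sigma^2-\epsilon+\kappa^{-1}\E(\bar B-\mu)^2 .
\end{equation}
In $L^2$, $B_d\to\bar B$ and $x_d\to x=\mu+\tau Z$, where $Z=\tau^{-1}\sum_ja_j\xi_j$ is standard normal and
independent of $\mu$. Passing to the limit in (\ref{mono}) gives $\bar B=\eta(x)$ with $\eta$ nondecreasing.
In particular $\E[B\mid x]=\eta(x)$.

For bounded continuous $f$, let $G_f(x;\tau)$ be the posterior mean of $f(\mu)$ at noise level $\tau$; it is
continuous in $(x,\tau)$. Conditional independence of $B$ and $\mu$ given $x$ is equivalent to
\begin{equation}\label{markov}
\E[\{f(\mu)-G_f(x;\tau)\}F(x,B)]=0\quad\text{for all bounded continuous }f,F .
\end{equation}
By Step 3 this identity holds for $x_d$ and its noise level, so it holds for $(x,\tau)$.

It remains to prove stability. With $Z_0,Z_1,Z_2$ standard normal and independent of each other and of $\mu$,
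define for $0<s\le\tau$,
$$\Psi(s)=\tfrac12\E\Big\{\eta\big(\mu+\sqrt{\tau^2-s^2}Z_0+sZ_1\big)
-\eta\big(\mu+\sqrt{\tau^2-s^2}Z_0+sZ_2\big)\Big\}^2 .$$
If $c_k(\mu)$ are the coefficients of $\eta(\mu+\tau\,\cdot)$ in the orthonormal Hermite basis, then
$\Psi(s)=\sum_k\E c_k(\mu)^2\{1-(1-s^2/\tau^2)^k\}$. So $\Psi(s)/s^2$ increases to
$\tau^{-2}\sum_kk\,\E c_k(\mu)^2$ as $s\downarrow0$. By the Hermite description of the Gaussian Sobolev space
and the monotonicity of $\eta$, a finite limit means that $\eta$ is locally absolutely continuous, and the
limit is then $\E\eta'(x)^2$.

Put $s_d^2=\sum_{j>d}a_j^2$ for $d\ge0$. Since $\mu,\varphi_2,\dots,\varphi_{d+1}$ are
$\mathcal F_d$-measurable, whenever $s_d>0$,
$$\Psi(s_d)=\E(\bar B-B_d)^2\le\E\Big(\mu-\bar B-\sqrt\kappa\sum_{j=2}^{d+1}a_j\varphi_j\Big)^2
=\kappa s_{d+1}^2\le\kappa s_d^2 .$$
If $s_d>0$ for all $d$, then $s_d\to0$ yields $\E\eta'(x)^2\le\kappa$. Otherwise $\Psi(s_d)=0$ for the last $d$
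with $s_d>0$, and $\eta$ is constant. This proves the theorem with $\sigma^2-\epsilon$ in place of $\sigma^2$
in (\ref{se}).

\medskip\noindent\emph{Step 5: letting $\epsilon\to0$.}
Almost surely, the limit $\nu$ of $\nu_p$ has such a representation $(\tau_\epsilon,\eta_\epsilon)$ for every
$\epsilon$ in a sequence tending to zero. By (\ref{pars}), $\tau_\epsilon$ stays in a compact subset of
$(0,\infty)$. The variables $\eta_\epsilon(\mu+\tau_\epsilon Z)$ are conditional expectations of $B$, whose law
is fixed, so their squares are uniformly integrable. In particular the monotone functions $\eta_\epsilon$ are
locally uniformly bounded. By Helly's theorem, along a subsequence $\tau_\epsilon\to\tau$,
$\eta_\epsilon\to\eta$ at the continuity points of a nondecreasing $\eta$, and the joint laws of $(\mu,Z,B)$
converge weakly. Then $\eta_\epsilon(\mu+\tau_\epsilon Z)\to\eta(\mu+\tau Z)$ almost surely and in $L^2$.
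Equations (\ref{pars}) and (\ref{markov}) and the identity $\E[B\mid x]=\eta(x)$ therefore pass to the limit.
So does the bound $\Psi(s)\le\kappa s^2$, by Fatou's lemma. Hence $(\tau,\eta)$ is a stable solution.\qed

\subsection{Proof of Theorem \ref{thm-gap}}
The first inequality in (1) is Corollary \ref{cor}. For (2), the laws with $P(B=0)\ge q$ form a weakly closed
set. For (3), approximate $1\{u\ne0\}$ by $\min(|u|/t,1)$. Under (\ref{noacc}), this shows that the proportion
of errors converges, along with $\nu_p$, to the probability that exactly one of $\mu$ and $B$ vanishes. So in
each part it suffices to show that the relevant risk of the laws in Theorem \ref{thm-main} is bounded away from
the benchmark. In (1) we take $B=\eta(x)$ for an arbitrary stable solution.

Let $R$ stand for $R_1$, $R_{2,q}$ or $R_0$. By conditional independence, the risk of $B$ is at least
$R(\tau)$. The function $R$ is nondecreasing, because an observation at a higher noise level is obtained by
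adding independent noise. By (\ref{se}),
\begin{equation}\label{feedback}
\E\{\eta(x)-\zeta(x;\tau)\}^2=\kappa(\tau^2-\sigma^2)-R_2(\tau).
\end{equation}
The right-hand side is continuous in $\tau$, negative on $(0,\tau_0)$ and zero at $\tau_0$. Thus
$\tau\ge\tau_0$. We check below that $R(\tau)>R(\tau_0)$ for $\tau>\tau_0$. If the assertion were false, there
would then be a sequence of laws along which
\begin{equation}\label{seq}
\text{risk}-R(\tau)\to0,\qquad\tau\to\tau_0,\qquad\E\{\eta(x)-\zeta(x;\tau)\}^2\to0 ,
\end{equation}
and the risk tends to $R(\tau_0)$. We derive a contradiction in each case. Note that $\zeta$ is jointly
continuous, and strictly increasing in $x$ since $G$ is nondegenerate.

(1) At noise level $\tau_0$, zero is the unique posterior median for all $x$ in some open interval $S$. If $G$
charges both open half-lines, take a neighborhood of a point where
$P(\mu<0\mid x)+P(\mu=0\mid x)/2=1/2$. Otherwise, use that $P(\mu=0\mid x)\to1$ at one end of the line.

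Suppose $R_1(\tau)=R_1(\tau_0)$ for some $\tau>\tau_0$. Then $\delta(\cdot;\tau)$, applied after adding noise,
is Bayes at level $\tau_0$. Considering $x\in S$ shows that it vanishes almost everywhere. This is impossible,
since the posterior probability of an open half-line tends to one at one end of the line. Along (\ref{seq}), by
Fatou's lemma, the limiting risk is at least $\E|\zeta(x;\tau_0)-\mu|$. This exceeds $R_1(\tau_0)$ because
$\zeta\ne0$ almost everywhere on $S$.

(2) We have $R_{2,q}(\tau)=\E\mu^2-\max_s\E[\zeta^2(1-s)]$. For $\tau>\tau_0$, the posterior mean at level
$\tau$ is a conditional expectation of the one at level $\tau_0$, with positive conditional variance. The strict
Jensen inequality gives $R_{2,q}(\tau)>R_{2,q}(\tau_0)$. Let $s(x)=P(B=0\mid x)$, so that $\E s\ge q$ and
$$\E(B-\mu)^2=R_2(\tau)+\E[\zeta^2s]+\E[(B-\zeta)^21\{B\ne0\}].$$
Along (\ref{seq}) the last term tends to zero. Since $\eta-\zeta=-\zeta s+\E[(B-\zeta)1\{B\ne0\}\mid x]$, we
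get $\E[\zeta^2s^2]\to0$. But $q\le P(|\zeta|\le t)+t^{-1}\E[\zeta^2s^2]^{1/2}$ for all $t>0$, and the limiting
law of $\zeta$ has no atom at zero. This is a contradiction.

(3) At level $\tau_0$, $P(\mu=0\mid x)>1/2$ on a nondegenerate compact interval $S$, and the reverse inequality
holds on another interval. A rule that first adds normal noise declares zero with a probability that is
identically $0$, identically $1$, or strictly in between for all $x$. It is therefore not Bayes, so
$R_0(\tau)>R_0(\tau_0)$ for $\tau>\tau_0$. Along (\ref{seq}), $P(\mu=0\mid x)$ is eventually bounded away from
$1/2$ on $S$, and hence $P(B\ne0,x\in S)\to0$. Then
$\E[|\eta(x)|1\{x\in S\}]\le\{M\,P(B\ne0,x\in S)\}^{1/2}\to0$. With (\ref{seq}), this forces
$\zeta(\cdot;\tau_0)=0$ on $S$, a contradiction.\qed

\subsection{Proof of Proposition \ref{prop}}
The function $H(\theta)=\mathcal P_\eta(\theta)+\theta^2/2$ is $1/L$-strongly convex, and
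$u\in\partial H(\theta)$ if and only if $\theta=\eta(u)$. Also $0<\chi\le1$. The smallest eigenvalue of
$\X^\top\X$ converges in probability to $(1-\kappa^{-1/2})^2>1-1/L$. So, with probability tending to one, the
criterion in (\ref{est}) is strongly convex with a fixed modulus. Its optimality condition is
$\hb_j=\eta(\hat x_j)$ for all $j$.

We construct an approximate stationary point from the vectors of Lemma \ref{lem-cond}, now with
$\epsilon=0$. For $a\in\ell^2$ put $x(a)=\mu+\sum_ja_j\xi_j$, and define
$$\mathcal T(a)_1=\sigma,\qquad\mathcal T(a)_j=\kappa^{-1/2}\E[\varphi_j\{\mu-\eta(x(a))\}],\quad j\ge2 .$$
By Parseval's identity and (\ref{se}), $\mathcal T$ maps the sphere of radius $\tau$ into itself, with
Lipschitz constant at most $L/\sqrt\kappa<1$. Let $a$ be its fixed point on that sphere. Let $x^d\in\R^p$ have
entries $\beta_i+\sum_{j\le d}a_jg_{ji}$, and put $b^d=\eta(x^d)$, $v=v(b^d)$ and $r=Av$. Write $\approx$ when
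the norm of the difference is at most $\varepsilon_d+o_p(1)$, where $\varepsilon_d\to0$ as $d\to\infty$.

By the law of large numbers and $a=\mathcal T(a)$, we have $v\approx\sum_{j\le d}a_ju_j$. Since
$P_d^\perp Au_j=0$ for $j\le d$, it follows that $r\approx P_dr$. By Stein's lemma,
$\ip{g_j}{v}/\sqrt n\to-a_j\kappa^{-1}\E\eta'(\mu+\sum_{i\le d}a_i\xi_i)$, and the last expectation tends to
$\E\eta'(x)$ as $d\to\infty$. Using Lemma \ref{lem-cond}(3) twice,
$$r\approx\chi\sum_{j\le d}a_je_j,\qquad A^\top r\approx\chi\Big(v+n^{-1/2}\sum_{j\le d}a_jg_j\Big).$$
The first $p$ coordinates of the second relation read
$n^{-1/2}\X^\top(y-\X b^d)\approx n^{-1/2}\chi(x^d-b^d)$. Thus the criterion has a subgradient at $b^d$ of norm
at most $\sqrt n\{\varepsilon_d+o_p(1)\}$. Strong convexity gives $n^{-1/2}\hb\approx n^{-1/2}b^d$, and then
$n^{-1/2}\hat x\approx n^{-1/2}x^d$. The claim follows from Lemma \ref{lem-cond}(2) on letting
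$d\to\infty$.\qed

\subsection{Proof of Theorem \ref{thm-exact}}
\begin{lemma}\label{lem-lip}
For $G$ as in Theorem \ref{thm-exact}, there is an $L\ge1$ with the following properties. For
$\tau\in[\sigma,2\sigma]$ and $\alpha\in[0,1]$, the rule (\ref{elastic}) is unique, jointly continuous in
$(x,\tau,\alpha)$, nondecreasing and $L$-Lipschitz in $x$, and within distance $L$ of $x$. If $\alpha<1$, it
vanishes on a nondegenerate interval.
\end{lemma}
\begin{proof}
For some constant $C$, $e^{-C|u-x|}\le\gamma(u)/\gamma(x)\le e^{C|u-x|}$. In particular
$(1+x^2)\phi(x/\tau)/\gamma(x)$ is bounded. Hence the marginal density of $x$ lies between two constant
multiples of $\gamma(x)$, and $\E[(\mu-x)^2\mid x]$ is bounded. Also, the density $f(a\mid x)$ of the continuous
part of the posterior is bounded below when $|a-x|$ is bounded. These bounds are uniform in $x$ and $\tau$.

The posterior risk in (\ref{elastic}) is jointly continuous and strictly convex in $a$. It is bounded at $a=x$
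and at least $|a-x|-C'$ in general, for a constant $C'$. This gives uniqueness, continuity and the bound on
$|a-x|$ for the minimizer $a=a(x)$. Where $a(x)\ne0$, implicit differentiation of the first order condition
gives
$$a'(x)=\frac{\E[(1-\alpha)|a-\mu|+2\alpha(a-\mu)^2\mid x]}{2\tau^2\{(1-\alpha)f(a\mid x)+\alpha\}},$$
which is positive and uniformly bounded. With continuity, this proves monotonicity and the Lipschitz bound.
Finally, $a(x)=0$ if and only if
$$\big|(1-\alpha)\E[\mathrm{sign}(\mu)\mid x]+2\alpha\zeta(x;\tau)\big|\le(1-\alpha)P(\mu=0\mid x).$$
The expression inside the absolute value is continuous and changes sign. The right-hand side is continuous,
and positive when $\alpha<1$.
\end{proof}

Let $S_1(\tau,\alpha)$ and $S_2(\tau,\alpha)$ be the absolute and squared error risks of
$\delta(\cdot;\tau,\alpha)$ at noise level $\tau$. By the lemma they are continuous on
$[\sigma,2\sigma]\times[0,1]$. Take $\kappa>4L^2$ so large that $S_2<3\kappa\sigma^2$ there. Then $\tau_1$
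exists and $\sigma<\tau_0\le\tau_1<2\sigma$. Consider the compact set
$$\mathcal K=\{(\tau,\alpha)\in[\sigma,\tau_1]\times[0,1]:S_2(\tau,\alpha)=\kappa(\tau^2-\sigma^2)\},$$
which contains $(\tau_1,0)$. Each of its points gives a stable solution to which Proposition \ref{prop}
applies. This proves (2).

We claim that $\Rp=\min_{\mathcal K}S_1$. Let $(\tau,\eta)$ be any stable solution. If $\tau\ge\tau_1$, its
absolute error is at least $R_1(\tau_1)=S_1(\tau_1,0)$. If $\tau<\tau_1$, the minimality of $\tau_1$ gives
$$S_2(\tau,1)\le\E\{\eta(x)-\mu\}^2=\kappa(\tau^2-\sigma^2)<S_2(\tau,0),$$
so $(\tau,\alpha)\in\mathcal K$ for some $\alpha$. The rules $\eta$ and $\delta(\cdot;\tau,\alpha)$ have the
same squared error. If $\alpha<1$, the definition (\ref{elastic}) then implies
$S_1(\tau,\alpha)\le\E|\eta(x)-\mu|$. If $\alpha=1$, the two rules coincide. This proves the claim.

Let $(\tau_*,\alpha_*)$ minimize $S_1$ over $\mathcal K$. Then
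\begin{equation}\label{sandwich}
R_1(\tau_*)\le\Rp\le R_1(\tau_1).
\end{equation}
As $\kappa\to\infty$, $\tau_*$ and $\tau_1$ tend to $\sigma$. So every limit point $\alpha$ of $\alpha_*$
satisfies $S_1(\sigma,\alpha)=R_1(\sigma)$, which means that $\delta(\cdot;\sigma,\alpha)$ is the posterior
median. The posterior median vanishes on an interval and the posterior mean does not. Hence $\alpha_*<1$ for
large $\kappa$. Part (1) now follows from Proposition \ref{prop} and Lemma \ref{lem-lip}. Here (A3) holds by
the Wasserstein convergence and because $\kappa>1$.

The same argument shows that $S_2(\tau_*,\alpha_*)\to S_2(\sigma,0)$. Consequently both
$\kappa(\tau_*^2-\sigma^2)$ and $\kappa(\tau_1^2-\sigma^2)$ tend to $S_2(\sigma,0)$, while
$\kappa(\tau_0^2-\sigma^2)\to S_2(\sigma,1)$. The difference of these limits is
$\E\{\delta(x)-\zeta(x)\}^2>0$. By (\ref{sandwich}), it remains to compute the right derivative of $R_1$ with
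respect to $\tau^2$ at $\tau=\sigma$.

Let $J(t,\tau)=\E|\delta(\mu+\tau Z;t)-\mu|$. By the Bayes property,
$$J(\tau,\tau)-J(\tau,\sigma)\le R_1(\tau)-R_1(\sigma)\le J(\sigma,\tau)-J(\sigma,\sigma).$$
The derivative $\partial J/\partial\tau^2=\E[|\delta(\mu+\tau Z;t)-\mu|(Z^2-1)]/(2\tau^2)$ is continuous in
$(t,\tau)$. The required derivative is therefore its value at $t=\tau=\sigma$, which by Stein's lemma equals
$$\frac{1}{2\sigma^2}\E\big[\delta'(x)\,\mathrm{sign}\{\delta(x)-\mu\}(x-\mu)\big]
=\frac{1}{2\sigma^2}\E\big[\delta'(x)\,|\delta(x)-\mu|\big].$$
For the equality, write $x-\mu=\{x-\delta(x)\}+\{\delta(x)-\mu\}$. The first term contributes nothing, since
$\E[\mathrm{sign}\{\delta(x)-\mu\}\mid x]=0$ where $\delta(x)\ne0$, and $\delta'=0$ almost everywhere on the
set where $\delta=0$. The last expectation is positive because $\delta$ is nonconstant. This proves (3).\qed

\end{document}
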